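# THREE WORLDS SUFFICE: A SHORT PROOF OF THE HONEST–STRATEGIC SEPARATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A forecaster whose announcements move the outcome can learn the calibrated forecast at regret $\Theta(\log T)$. With a stake in the outcome it pays $\Theta(\sqrt T)$, unless it knows the fundamental, in which case it again pays $\Theta(\log T)$. This is the main theorem of *The Strategic Cost of Rationality*. We prove it in full, deriving all three lower bounds from one application of the arithmetic–geometric mean inequality. When a world is compared with two neighbours placed symmetrically around it, the noise cancels from the product of the two likelihood ratios. The comparison therefore holds on each transcript separately, and no Kullback–Leibler divergence, testing inequality or van Trees inequality is needed. The $\sqrt T$ bound comes out on a straight segment of worlds, with no additive constant, and in probability as well as in expectation.

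## 1 INTRODUCTION

A published forecast is also an experiment, since the outcome it induces shows how the world responds. *The Strategic Cost of Rationality* (Anonymous; SCR below) shows that the price of this experiment depends on the forecaster's objective. Its Theorem 6.2 separates the honest learner, who pays $\log T$, from the strategic learner, who pays $\sqrt T$.

The difficulty lies in the lower bounds. SCR obtains them from two versions of the van Trees inequality with a raised-cosine prior. For the $\sqrt T$ bound it also builds a curve of worlds from a differential equation and solves a self-bounding inequality for the Bayes risk. The shortest earlier route we know, due to Broder & Rusmevichientong (2012) in dynamic pricing, uses two separate methods. The $\sqrt T$ bound comes from the chain rule for Kullback–Leibler divergence and a testing inequality, and the $\log T$ bound from van Trees.

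Those tools control the noise term in the likelihood. With three equally spaced worlds that term cancels, by the identity
$$(x-d)^2+(x+d)^2=2x^2+2d^2 .$$

Section 2 puts both learners in one model. Section 3 turns the identity into the three lower bounds, and Section 4 matches them. Section 5 recovers the sharp honest constants of SCR's Theorem 3.2, to which its Theorem 6.2 refers. Appendices A–D give the proofs in the same order. The main theorem uses only A–C.

**What is borrowed and what is added.** The model, the theorem and the algorithms are those of SCR. Perturbing the world in a direction invisible at the optimal action is the idea of Broder & Rusmevichientong (2012). The cancellation between opposite shifts is the one behind Borell's inequality for translates of symmetric sets (see Lifshits, 2012). Our contribution is to apply that cancellation to adaptive transcripts, where it replaces both earlier methods. The upper-bound arguments of Section 4 are standard. No result of any cited paper is assumed.

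## 2 ONE MODEL FOR BOTH LEARNERS

We work in SCR's scaled setting. Forecasts lie in $\mathcal P=[0,P]$. A known function $\varphi\in C^2(\mathcal P)$ satisfies $\varphi(0)=0$ and $\varphi'>0$ on $(0,P]$. A *world* is a pair $w=(\mu,\theta)$ in a known box
$$B=[\mu_{lo},\mu_{hi}]\times[\theta_{lo},\theta_{hi}]\subset(0,\infty)^2,\qquad \mu_{hi}\le P .$$
In round $t$ the learner publishes $\hat p_t\in\mathcal P$, a measurable function of a random seed $U$ and of $y_1,\dots,y_{t-1}$. It then observes
$$y_t=m_w(\hat p_t)+\eta_t,\qquad m_w(p):=\mu-\theta\varphi(p),$$
where the $\eta_t$ are i.i.d. $N(0,\sigma^2)$ and independent of $U$. The same formula defines $m_v$ for every $v\in\mathbb R^2$, and $v\mapsto m_v$ is linear.

**Objectives.** The residual is $r_w(p):=p-m_w(p)$. For an accuracy weight $\alpha\in(0,1]$, put
$$V_w(p):=\alpha\,r_w(p)^2+(1-\alpha)\theta^2\varphi(p)^2,\qquad S_T(w):=\mathbb E_w\sum_{t\le T}\Big(V_w(\hat p_t)-\min_{\mathcal P}V_w\Big).$$
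The strategic learner has $\alpha<1$. The honest learner has $\alpha=1$, and then $S_T$ equals $\mathrm{Regret}_T:=\sum_{t\le T}\mathbb E\,r_w(\hat p_t)^2$. We keep SCR's standing assumption.

**(N)** For each $w$ in a neighbourhood of $B$, the function $V_w$ has a unique minimiser $q(w)$ on $\mathcal P$, with $0<q(w)<P$ and $V_w''(q(w))>0$.

For $\alpha=1$ this is automatic, because $r_w'\ge1$ and $r_w(0)<0<r_w(P)$. We call $q(w)$ the *target*. A *segment at $w_0$ in direction $v$* is a set $\{w_0+uv:|u|\le h_0\}\subset B$ with $h_0>0$.

**Theorem 2.1 (The separation; SCR, Theorem 6.2).** *The following hold for all $T\ge1$. The upper bounds are uniform over $B$. In the lower bounds, $c>0$ depends on the model and the segment, but not on $T$ or the algorithm.*

*(i) Honest learner. Residual stochastic approximation with gain $a>\frac12$ has $\mathrm{Regret}_T\le C(1+\ln T)$. Every algorithm has $\sup\mathrm{Regret}_T\ge c\ln T$ on each segment in direction $(1,0)$.*

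*(ii) Strategic learner, $\mu$ unknown. Explore-then-commit has $S_T\le C\sqrt T$. For every interior $w_0$, every algorithm has $\sup S_T\ge c\sqrt T$ on each segment at $w_0$ in direction $(\varphi(q(w_0)),1)$.*

*(iii) Strategic learner, $\mu$ known. Greedy least squares has $S_T\le C(1+\ln T)$. Every algorithm has $\sup S_T\ge c\ln T$ on each segment in direction $(0,1)$.*

The lower bounds are Propositions 3.2 and 3.3. The upper bounds are Proposition 4.1. The objective enters through three facts.

**Lemma 2.2 (The target; Appendix A).** *Let $\alpha\in(0,1]$.*

*(i) The map $q$ is $C^1$ near $B$. In particular, it is Lipschitz on $B$ and $\min_Bq>0$.*

*(ii) The directional derivative $\partial_vq(w)$ is nonzero for $v=(1,0)$ and $v=(0,1)$. If $\alpha<1$, it is also nonzero for $v=(\varphi(q(w)),1)$.*

*(iii) There are $c,C>0$ such that $c(p-q(w))^2\le V_w(p)-\min V_w\le C(p-q(w))^2$ on $B\times\mathcal P$.*

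By (iii), $S_T(w)$ is within constant factors of $\mathbb E_wD_T(w)$, where
$$D_T(w):=\sum_{t\le T}(\hat p_t-q(w))^2 .$$
*Can one algorithm keep $D_T$ small in several nearby worlds at once?*

## 3 THE NOISE CANCELS

**Lemma 3.1 (Three worlds; Appendix B.1).** *Fix an algorithm and worlds $w-v,\,w,\,w+v$. Let $E$ be an event determined by $(U,y_1,\dots,y_n)$ on which $\sum_{s\le n}m_v(\hat p_s)^2\le\sigma^2$. Then*
$$\mathbb P_{w-v}(E)+\mathbb P_w(E^c)+\mathbb P_{w+v}(E)\ge1 .$$

We take $E$ to be the event that the learner stays close to the middle world's target. On $E$ it is then far from both outer targets, so each term is a probability of failure. The hypothesis is needed only on $E$, so it does not matter how much the learner explores on other transcripts.

**Proposition 3.2 (An invisible direction costs $\sqrt T$; Appendix B.2).** *Let $\alpha<1$, and fix a segment at $w_0$ in direction $(\varphi(q(w_0)),1)$. There is $c>0$ such that, for every algorithm and every $T$, some $w$ on the segment satisfies*
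$$\mathbb P_w\big(D_T(w)\ge c\sqrt T\big)\ge\tfrac13 .$$

**Proposition 3.3 (A moving target costs $\log T$; Appendix B.3).** *Let $\alpha\in(0,1]$, and fix a segment at $w_0$ in a direction $v$ with $\partial_vq(w_0)\ne0$. There is $c>0$ such that, for every algorithm and every $T$, the supremum of $\mathbb E_wD_T(w)$ over the segment is at least $c\ln T$.*

The two rates come from two spacings. In any direction, the lemma applies at round $t$ to worlds of order $t^{-1/2}$ apart, which forces a loss of order $1/t$. In the invisible direction $m_v$ vanishes at the middle target. The worlds can then be of order $T^{-1/4}$ apart, which forces a loss of order $T^{-1/2}$ per round. *Are these rates attained?*

## 4 THREE LEARNERS MEET THE BOUNDS

Write $\Pi$ for Euclidean projection, and fix $P_0\in(0,P]$.

- **Residual stochastic approximation**, RSA($a$), starts anywhere in $\mathcal P$ and sets $\hat p_{t+1}=\Pi_{\mathcal P}\big(\hat p_t-\frac at(\hat p_t-y_t)\big)$.
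- **Explore-then-commit** plays $0$ and $P_0$ for $n=\lceil\sqrt T\rceil$ rounds each, obtaining mean outcomes $\bar y_0,\bar y_1$. In any remaining rounds it plays $q(\hat w)$, where $\hat w=\Pi_B\big(\bar y_0,(\bar y_0-\bar y_1)/\varphi(P_0)\big)$.
- **Greedy least squares** plays $P_0$ first and $q(\mu,\hat\theta_t)$ afterwards. Here $\hat\theta_t$ is the projection onto $[\theta_{lo},\theta_{hi}]$ of $\sum_{s<t}(\mu-y_s)\varphi(\hat p_s)\big/\sum_{s<t}\varphi(\hat p_s)^2$.

For RSA we allow any bounded measurable response $\Phi$, so that $y_t=\mu-\Phi(\hat p_t)+\eta_t$ and $r(p)=p+\Phi(p)-\mu$. We ask that, for some $p^*\in\mathcal P$ and $\ell,L>0$,
$$(p-p^*)\,r(p)\ge\ell(p-p^*)^2,\qquad |r(p)|\le L|p-p^*|\qquad(p\in\mathcal P).\tag{M}$$
The scaled setting satisfies (M) with $\ell=1$ and $L=1+\theta_{hi}\max\varphi'$.

**Proposition 4.1 (Upper bounds; Appendix C).**

*(i) Assume (M) and $2a\ell>1$. For any martingale-difference noise of conditional variance at most $\sigma^2$, RSA($a$) has*
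$$\mathrm{Regret}_T\le\frac{a^2L^2(L^2P^2+\sigma^2)}{2a\ell-1}\,(1+\ln T).$$

*(ii) Explore-then-commit has $\mathbb E_wD_T(w)\le C\sqrt T$ on $B$.*

*(iii) Greedy least squares has $\mathbb E_wD_T(w)\le C(1+\ln T)$ on $B$.*

Together with Lemma 2.2, these three propositions give Theorem 2.1. *What is the honest learner's exact constant?*

## 5 THE HONEST CONSTANT

Proposition 4.1(i) is the first part of SCR's Theorem 3.2. The other two parts also have short proofs.

**Proposition 5.1 (Sharp constants; Appendix D).** *Let the noise be i.i.d. $N(0,\sigma^2)$.*

*(i) Fix $\Phi$ and an interval $I$ of fundamentals, of length $0<|I|<\infty$. Every algorithm, including one given $\Phi$, has*
$$\sup_{\mu\in I}\mathrm{Regret}_T\ge\sigma^2\ln T-12\sigma^3/|I| .$$

*(ii) Assume (M) with $p^*$ interior. Suppose $R':=r'(p^*)$ exists and $2aR'>1$. Then RSA($a$) has*
$$\frac{\mathrm{Regret}_T}{\ln T}\to\frac{(aR')^2}{2aR'-1}\,\sigma^2 .$$
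*The limit is smallest at $a=1/R'$, where it equals $\sigma^2$.*

Part (i) replaces van Trees by a reflection of the noise. Part (ii) replaces SCR's inductions over moments by a bound on one high moment.

## 6 RELATED WORK AND LIMITS

**Pricing and adaptive control.** The honest rate and its constant go back to Lai & Robbins (1979; 1982). The contrast between $\sqrt T$ and $\log T$ appears in pricing in Broder & Rusmevichientong (2012) and Keskin & Zeevi (2014). In linear-quadratic control, Ziemann & Sandberg (2022) and Liu (2026) treat invisible directions by van Trees; Liu works, as we do, on a straight line at scale $T^{-1/4}$. Vignola et al. (2026) compare two systems at that scale.

**Lower-bound methods.** Changing measure on a chosen event is the method of Lai & Robbins (1985), and it requires a deviation bound for the log-likelihood ratio. Garivier et al. (2019) avoid that step through the chain rule and data processing for Kullback–Leibler divergence. Lemma 3.1 avoids it by adding the opposite alternative. Averaging local comparisons over a uniform location, as in Propositions 3.3 and 5.1(i), follows Chazan et al. (1975). Merhav (2024) gives estimation bounds with several test points.

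**Stochastic approximation.** The telescoping in Proposition 4.1(i) is that of Hazan et al. (2007). The last step of Proposition 5.1(ii) is a recursion of the type studied by Chung (1954).

**Limits.** Lemma 3.1 uses a mean that is linear in the parameter and a noise log-density whose second derivative is bounded below. Divergence methods apply more widely. The additive constant in Proposition 5.1(i) meets the statement of SCR's Theorem 3.2, but it is larger than the explicit one in SCR's appendix. We do not treat SCR's results on jumps, welfare or audits.

## AI USE STATEMENT

This paper was written by an AI assistant. The proofs rely on no computer calculation and have not been machine-checked.

# APPENDIX

## A ONE MODEL FOR BOTH LEARNERS: PROOFS

*Proof of Lemma 2.2.* Divide the first-order condition by $r_w'=1+\theta\varphi'\ge1$:
$$\rho(w,p):=\frac{V_w'(p)}{2r_w'(p)}=\alpha\big(p-m_w(p)\big)+(1-\alpha)\,\varphi(p)\,\frac{\theta^2\varphi'(p)}{1+\theta\varphi'(p)} .$$

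**(i)** If $w_n\to w$, every limit point of $q(w_n)$ minimises $V_w$. So $q$ is continuous, by uniqueness. The function $\rho$ is $C^1$, and at $p=q(w)$ we have $\rho=0$ and $\partial_p\rho=V_w''/(2r_w')>0$. By the implicit function theorem, $q$ is $C^1$ and $\partial_vq=-\partial_v\rho/\partial_p\rho$. The remaining claims hold because $B$ is compact and convex.

**(ii)** For $v=(v_1,v_2)$,
$$\partial_v\rho=-\alpha\,m_v(p)+(1-\alpha)\,v_2\,\varphi(p)\Big[1-\frac1{(1+\theta\varphi'(p))^2}\Big].$$
At $p=q(w)>0$, both $\varphi(p)$ and the bracket are positive. For $v=(1,0)$ the sum is $-\alpha$. For $v=(0,1)$ it is at least $\alpha\varphi(p)$. For $v=(\varphi(p),1)$ the first term vanishes, and the second is positive when $\alpha<1$.

**(iii)** By Taylor's formula,
$$V_w(p)-V_w(q(w))=(p-q(w))^2\int_0^1(1-s)\,V_w''\big(q(w)+s(p-q(w))\big)\,ds .$$
The integral is continuous on the compact set $B\times\mathcal P$. By (N) it is positive, both for $p\ne q(w)$ and for $p=q(w)$. So it lies between two positive constants. □

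## B THE NOISE CANCELS: PROOFS

### B.1 Three worlds

*Proof of Lemma 3.1.* With respect to the law of $U$ times Lebesgue measure, the transcript $(U,y_1,\dots,y_n)$ has density
$$f_w=(2\pi\sigma^2)^{-n/2}\exp\Big(-\frac1{2\sigma^2}\sum_{s\le n}\big(y_s-m_w(\hat p_s)\big)^2\Big).$$
Each $\hat p_s$ is the same function of the transcript in every world, and $m_{w\pm v}=m_w\pm m_v$. Hence, on $E$,
$$f_{w-v}+f_{w+v}\ \ge\ 2\sqrt{f_{w-v}f_{w+v}}\ =\ 2f_w\exp\Big(-\frac1{2\sigma^2}\sum_{s\le n}m_v(\hat p_s)^2\Big)\ \ge\ \frac{2}{\sqrt e}\,f_w\ \ge\ f_w .$$
Integrate over $E$ and add $\mathbb P_w(E^c)$. □

**Notation for B.2 and B.3.** Index worlds by $u$ through $w_0+uv$, and write $q_u$, $\mathbb P_u$, $\mathbb E_u$ and $D_T(u)$ accordingly. In both propositions $u\mapsto q_u$ is $C^1$ with nonzero derivative at $0$ (Lemma 2.2). So there is $\kappa>0$ such that, for every sufficiently small $h\in(0,h_0/2]$,
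$$|q_u-q_{u'}|\ge2\kappa|u-u'|\qquad\text{for }u,u'\in[-2h,2h].\tag{B.1}$$

### B.2 The square-root bound

*Proof of Proposition 3.2.* Here $m_v(p)=\varphi(q_0)-\varphi(p)$, so $|m_v(p)|\le K|p-q_0|$ with $K:=\max\varphi'$. Fix $h$ satisfying (B.1) and $K\kappa h^2\le\sigma$. Put
$$\delta:=hT^{-1/4},\qquad \lambda:=T\kappa^2\delta^2=\kappa^2h^2\sqrt T,\qquad E:=\{D_T(0)\le\lambda\}.$$

On $E$ we have $\sum_{t\le T}m_{\delta v}(\hat p_t)^2\le\delta^2K^2\lambda=(K\kappa h^2)^2\le\sigma^2$. Also on $E$, the triangle inequality in $\mathbb R^T$ gives
$$\sqrt{D_T(\pm\delta)}\ \ge\ \sqrt T\,|q_{\pm\delta}-q_0|-\sqrt{D_T(0)}\ \ge\ 2\sqrt\lambda-\sqrt\lambda=\sqrt\lambda .$$
Lemma 3.1 therefore yields
$$\sum_{u\in\{-\delta,0,\delta\}}\mathbb P_u\big(D_T(u)\ge\lambda\big)\ge1 .$$
One of the three terms is at least $\frac13$. □

### B.3 The logarithmic bound

*Proof of Proposition 3.3.* Fix $h$ satisfying (B.1) and $h\max_{\mathcal P}|m_v|\le\sigma$. Let $A_t(u):=\mathbb E_u(\hat p_t-q_u)^2$. For a round $t$ and $|u|\le h$, put
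$$\delta:=h/\sqrt t,\qquad E:=\{|\hat p_t-q_u|\le\kappa\delta\}.$$

Every transcript has $\sum_{s\le t}m_{\delta v}(\hat p_s)^2\le\sigma^2$. On $E$, (B.1) gives $|\hat p_t-q_{u\pm\delta}|\ge\kappa\delta$. Lemma 3.1 therefore yields
$$A_t(u-\delta)+A_t(u)+A_t(u+\delta)\ge\kappa^2h^2/t .$$
Integrating over $u\in[-h,h]$ gives $3\int_{-2h}^{2h}A_t\ge2\kappa^2h^3/t$. Summing over $t$,
$$\frac1{4h}\int_{-2h}^{2h}\mathbb E_uD_T(u)\,du\ \ge\ \frac{\kappa^2h^2}{6}\ln T .$$
The supremum is at least this average. □

## C THREE LEARNERS MEET THE BOUNDS: PROOFS

*Proof of Proposition 4.1.* Each part uses the fact that projection onto a closed convex set does not increase the distance to a point of that set.

**(i)** Let $u_t:=\mathbb E(\hat p_t-p^*)^2$ and $G:=a^2(L^2P^2+\sigma^2)$. Since $\hat p_t-y_t=r(\hat p_t)-\eta_t$, expanding the square and using (M) gives $u_{t+1}\le(1-2a\ell/t)u_t+G/t^2$. Equivalently,
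$$(2a\ell-1)u_t\le(t-1)u_t-t\,u_{t+1}+G/t .$$
The sum telescopes to $(2a\ell-1)\sum_{t\le T}u_t\le G(1+\ln T)$. Finally, $\mathrm{Regret}_T\le L^2\sum_{t\le T}u_t$.

**(ii)** Since $\varphi(0)=0$, the estimate before projection is unbiased, and the variances of its coordinates sum to $\sigma^2(1+2/\varphi(P_0)^2)/n$. As $q$ is Lipschitz, $\mathbb E_wD_T(w)\le2nP^2+CT/n=O(\sqrt T)$.

**(iii)** Write $\varphi_s:=\varphi(\hat p_s)$. Every forecast is at least $p_-:=\min(P_0,\min_Bq)>0$. The error before projection is $-\sum_{s<t}\varphi_s\eta_s\big/\sum_{s<t}\varphi_s^2$. Its numerator is a martingale with second moment at most $(t-1)\sigma^2\varphi(P)^2$. Its denominator is at least $(t-1)\varphi(p_-)^2$. Hence $\mathbb E(\hat\theta_t-\theta)^2\le C/(t-1)$ for $t\ge2$. Use that $q$ is Lipschitz and sum over $t$; the first round contributes at most $P^2$. □

## D THE HONEST CONSTANT: PROOFS

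### D.1 Reflecting the noise

*Proof of Proposition 5.1(i).* Fix $n\ge1$ and put $Z:=\hat p_{n+1}+\Phi(\hat p_{n+1})$, so that $r(\hat p_{n+1})=Z-\mu$. By induction on the rounds, $Z$ depends only on $U$ and on the sums $\mu+\eta_s$ for $s\le n$.

Give $\mu$ Lebesgue measure on $\mathbb R$, and let $\bar\eta$ be the mean of $\eta_1,\dots,\eta_n$. Consider the map
$$\big(\mu,(\eta_s)_{s\le n},U\big)\mapsto\big(\mu+2\bar\eta,\ (\eta_s-2\bar\eta)_{s\le n},\ U\big).$$
It translates $\mu$ and reflects the noise vector orthogonally, so it preserves the product measure. It leaves $Z$ unchanged. It also sends $\bar\eta$ to $-\bar\eta$, so it preserves the set $H:=\{\mu\in I,\ \mu+2\bar\eta\in I\}$. Therefore
$$\int_I\mathbb E_\mu(Z-\mu)^2d\mu\ \ge\ \int_H\frac{(Z-\mu)^2+(Z-\mu-2\bar\eta)^2}{2}\ \ge\ \int_H\bar\eta^2\ \ge\ \mathbb E\big[\bar\eta^2(|I|-2|\bar\eta|)\big].$$
Since $\mathbb E|\bar\eta|^3\le2\sigma^3n^{-3/2}$, the right side is at least $|I|\sigma^2/n-4\sigma^3n^{-3/2}$. Divide by $|I|$ and sum over $1\le n<T$, using $\sum_{n<T}1/n\ge\ln T$ and $\sum_nn^{-3/2}\le3$. □

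### D.2 One high moment

*Proof of Proposition 5.1(ii).* Write $e_t:=\hat p_t-p^*$ and $r_t:=r(\hat p_t)$. The error before projection is $\tilde e_{t+1}:=e_t-\frac at(r_t-\eta_t)$, and $|e_{t+1}|\le|\tilde e_{t+1}|$.

**Step 1 (large errors are rare).** Fix an integer $k\ge4$ with $ka\ell\ge3$, and let $b_t:=\mathbb E\tilde e_t^{2k}$. Taylor's formula gives
$$(e+\xi)^{2k}\le e^{2k}+2ke^{2k-1}\xi+C(e^{2k-2}\xi^2+\xi^{2k}).$$
Take $e=e_t$ and $\xi=-\frac at(r_t-\eta_t)$. By (M) and the boundedness of $r$,
$$\mathbb E\big[\tilde e_{t+1}^{2k}\,\big|\,e_t\big]\le\Big(1-\frac6t\Big)e_t^{2k}+\frac{Ce_t^{2k-2}}{t^2}+\frac C{t^{2k}}\le\Big(1-\frac3t\Big)e_t^{2k}+\frac{C'}{t^5}.$$
The last step is Young's inequality, $Ce^{2k-2}/t\le3e^{2k}+C''t^{-k}$. Thus $b_{t+1}\le(1-3/t)b_t+C't^{-5}$ for $t\ge3$. Multiplying by $t(t-1)(t-2)$ and telescoping gives $b_t=O(t^{-3})$.

**Step 2 (linearisation).** Projection acts only when $|\tilde e_{t+1}|>d:=\min(p^*,P-p^*)$. It therefore changes the second moment by at most $b_{t+1}/d^{2k-2}$, and
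$$\mathbb Ee_{t+1}^2=\mathbb Ee_t^2-\frac{2a}t\,\mathbb E[e_tr_t]+\frac{a^2}{t^2}\big(\sigma^2+\mathbb Er_t^2\big)+O(t^{-3}).$$
Since $r$ is bounded and is differentiable at $p^*$, for each $\varepsilon>0$ there is $C_\varepsilon$ with
$$|e_tr_t-R'e_t^2|+|r_t^2-R'^2e_t^2|\le\varepsilon e_t^2+C_\varepsilon e_t^{2k}.$$
Put $s_t:=t\,\mathbb Ee_t^2$ and $\beta:=2aR'-1>0$. By Step 1,
$$t\,\mathbb E[e_tr_t]=R's_t+o(1+s_t),\qquad t\,\mathbb Er_t^2=R'^2s_t+o(1+s_t).$$
Substituting,
$$s_{t+1}=s_t+\frac{a^2\sigma^2-\beta s_t+o(1+s_t)}t .$$

**Step 3 (the limit).** Let $x_t:=|s_t-a^2\sigma^2/\beta|$ and fix $\varepsilon>0$. For large $t$, the term $o(1+s_t)$ is at most $\frac\beta2(x_t+\varepsilon)$ in absolute value. Hence
$$x_{t+1}-\varepsilon\le\Big(1-\frac\beta{2t}\Big)(x_t-\varepsilon).$$
The product of these factors tends to $0$, so $\limsup x_t\le\varepsilon$. As $\varepsilon$ is arbitrary, $t\,\mathbb Er_t^2\to(aR')^2\sigma^2/\beta$, and summing over $t$ gives the stated limit. Its minimum follows from $(aR')^2-\beta=(aR'-1)^2$. □
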